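# Query complexity of optimising spherical spin glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a random non-convex function on the sphere of $\mathbb R^N$ can be maximised with unlimited computation but limited access to the function. For spherical mixed $p$-spin models, efficient methods reach an explicit value $\mathrm{ALG}$, which is known to be a barrier for algorithms that depend stably on their input. We show that it is also a barrier for arbitrary algorithms that make $o(N^3)$ adaptive, exact linear measurements. We first prove that the output of such an algorithm can be tracked by a procedure that receives a short advice string and effectively sees only second-order information. We then bound the progress of this procedure by Gaussian comparison. It follows that: (i) $o(N^3)$ function values, $o(N^2)$ gradients or $o(N)$ Hessians improve on $\mathrm{ALG}$ by a constant only with exponentially small probability, while a bounded number of gradients approaches it; (ii) all three orders are optimal for the cubic model, where beating $\mathrm{ALG}$ requires reading a constant fraction of the input.

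## 1. Introduction

Spherical spin glasses are Gaussian processes on a high-dimensional sphere whose covariance depends only on the inner product. They are a standard model of non-convex loss surfaces (Choromanska et al., 2015), and they are the isotropic priors of Bayesian optimisation on the sphere. Their maximum is well understood (Auffinger et al., 2013; Subag, 2017; Chen & Sen, 2017). The best known efficient algorithms stop at an explicit value $\mathrm{ALG}$, which is often strictly smaller (Subag, 2021; El Alaoui et al., 2021; Sellke, 2024). Whether this gap is fundamental, and whether methods such as Langevin dynamics or simulated annealing can cross it, are central questions in the area (Auffinger et al., 2022).

The existing evidence concerns stable algorithms. Gamarnik et al. (2024) used the overlap gap property to rule out near-optimal output for low-degree polynomials and short runs of Langevin dynamics. In the work closest to ours, Huang & Sellke (2023; 2025a) proved that $\mathrm{ALG}$ is the exact limit for Lipschitz functions of the input. See Huang & Sellke (2025b) for stronger low-degree bounds. The Lipschitz constant and the degree of an iterative method can grow exponentially with the number of steps, so for a general gradient method these results cover at most logarithmically many iterations. They also say nothing about methods that process their gradients discontinuously.

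The classical way to avoid such restrictions is to count oracle calls (Nemirovski & Yudin, 1983). Strong bounds of this kind are available for random quadratic problems (Simchowitz et al., 2018; Braverman et al., 2020) and for the recovery of a planted signal (Kacham & Woodruff, 2023; arXiv:2612.43030). For isotropic random functions, Benning & Döring (2024) describe gradient span methods over a fixed number of steps. To our knowledge, it was open whether an unrestricted algorithm with a growing number of gradients can beat $\mathrm{ALG}$.

**Contributions of this work.** We show that it cannot, up to a number of queries that is optimal in general. Theorem 5.1 states that for every $\varepsilon>0$ there is $\tau>0$ such that $\tau N^3$ linear measurements reach $\mathrm{ALG}+\varepsilon$ only with exponentially small probability. The best achievable value is therefore $\mathrm{ALG}$ for all budgets $N\ll T\ll N^3$ (Corollary 5.3). For the cubic model we obtain the order of the query complexity on both sides of $\mathrm{ALG}$ (Corollary 5.4).

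The proof has two stages. After $N$ oracle calls the query points may span the whole space, so the usual span arguments no longer apply. Section 3 provides a substitute. Proposition 3.1 shows that if $o(N^3)$ measurements see a rank-one tensor, then all but two of its factors are correlated with a short list of vectors. Proposition 3.3 uses these lists to split the output into boundedly many increments along which terms of order three and higher are essentially unmeasured.

In Section 4 we bound the gain from one increment, which may be large. Section 5 adds up these bounds and recovers exactly $\mathrm{ALG}$. The proof of Theorem 5.1 uses neither the Parisi formula nor an overlap gap property.

## 2. Preliminaries

Fix a non-zero polynomial $\xi(q)=\sum_{p=1}^P\gamma_p^2q^p$. Let $g$ be a standard Gaussian vector in $\mathsf H=\bigoplus_{p=1}^P(\mathbb R^N)^{\otimes p}$ and define
$$
H(x)=N^{-1/2}\langle g,\Phi(x)\rangle,\qquad \Phi(x)=\bigoplus_{p=1}^P\gamma_p\,x^{\otimes p}.
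$$
Then $\mathbb E[H(x)H(x')]=\xi(\langle x,x'\rangle)/N$, and the maximum of $H$ on the unit sphere is of order one. The algorithmic threshold is
$$
\mathrm{ALG}=\sqrt{\hat q\,\xi'(\hat q)}+\int_{\hat q}^1\sqrt{\xi''(t)}\,\mathrm dt,\qquad \hat q=\max\{q\in[0,1]:\xi'(q)\ge q\,\xi''(q)\}.
$$

We write $\mathbb B$ for the closed unit ball of $\mathbb R^N$ and $\Pi_S$ for the orthogonal projection onto a subspace $S$. The letter $C$ denotes constants that depend only on $\xi$ and, from Section 4 on, on a parameter $\ell$. All statements hold for $N$ large enough in terms of the parameters involved, uniformly over algorithms.

**Definition 2.1.** An *algorithm with $T$ queries* chooses $v_1,\dots,v_T\in\mathsf H$ in turn, observes each $\langle g,v_t\rangle$ exactly, and returns a unit vector $\sigma$. Every choice is a measurable function of the previous answers and of a seed independent of $g$.

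A value, a gradient and a Hessian of $H$ at any point cost $1$, $N$ and $N^2$ queries. Reading a coefficient of $g$ costs one query. A *procedure* is a deterministic rule that makes a bounded number of adaptive queries and stops at a time determined by the answers.

**Lemma 2.2.** *Let $S$ be the span of the queries of a procedure. Given the answers, $\Pi_Sg$ is determined and $g-\Pi_Sg$ is standard Gaussian on $S^\perp$. For fixed $z\in\mathsf H$ and $u,r>0$,*
$$
\mathbb P\big(|\langle g,\Pi_Sz\rangle|\ge u,\ |\Pi_Sz|\le r\big)\le2e^{-u^2/(2r^2)}.
$$

*Proof.* By Gram–Schmidt we may take the queries orthonormal. By induction, each answer is standard normal given the past, and the unqueried part of $g$ remains standard. Hence $\exp(\lambda\langle g,\Pi_Sz\rangle-\lambda^2|\Pi_Sz|^2/2)$ is a stopped martingale with mean one. Apply Markov's inequality with $\lambda=\pm u/r^2$. ∎

## 3. From linear queries to second-order information

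A gradient has $N$ entries, a Hessian $N^2$ and a third derivative $N^3$. We show here that $o(N^3)$ queries are useful only through second-order expansions, however they are chosen.

### 3.1. Directions hidden from a subspace

A *test* is a pair $(u,c)$ consisting of a unit vector and a positive threshold. A vector $y$ *passes* it if $|\langle u,y\rangle|\le c$.

**Proposition 3.1.** *Let $\zeta,\theta\in(0,1)$. There exist $\tau_0\in(0,1)$ and $\zeta\ge c_0>c_1>c_2>0$ such that every subspace $S\subset\mathsf H$ with $\dim S\le\tau_0N^3$ has lists of unit vectors $\mathcal L_0(S),\mathcal L_1(S),\mathcal L_2(S)$ with the following properties.*

1. *We have $|\mathcal L_i(S)|\le e^{\theta c_i^2N/2}$. The lists are empty if $S$ lies in the summands of degree at most two.*
2. *Call $y\in\mathbb B$ hidden from $S$ if it passes $(u,c_i)$ for all $i$ and all $u\in\mathcal L_i(S)$. If $p\le P$ and at least three of $x_1,\dots,x_p\in\mathbb B$ are hidden from $S$, then*
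$$|\Pi_S(x_1\otimes\dots\otimes x_p)|\le\zeta.$$

*Proof.* We consider normalised partial traces of $\Pi_S$. Tracing out three slots leaves a negligible operator. We trace out as many slots as possible before this happens, and show that the remaining factors can be guessed. The complete argument is in Appendix A.1. ∎

The counting step uses Gaussian smoothing and a change of measure, an idea that we take from the entropy estimates of Latała (2006). The next lemma says that a rank-one tensor with a small projection contributes little to the posterior mean.

**Lemma 3.2.** *Let $S$ be the span of the queries of a procedure and let $\zeta\in(0,1)$. With probability at least $1-e^{-N}$, every $z=x_1\otimes\dots\otimes x_p$ with $p\le P$ and $x_l\in\mathbb B$ satisfies $|\langle g,\Pi_Sz\rangle|\le C\sqrt N$. On the same event, $|\langle g,\Pi_Sz\rangle|\le C\sqrt{\zeta N}$ whenever $|\Pi_Sz|\le\zeta$.*

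*Proof.* This is a net argument based on Lemma 2.2; see Appendix A.2. ∎

### 3.2. Tracking the output with short advice

Fix $\kappa\in(0,1/4]$. Let $\mathrm{sc}_\nu$ be the semicircle law of variance $\nu$, with $\mathrm{sc}_0=\delta_0$. We call a point $x$ *$\eta$-regular* if the empirical spectral distribution of $\nabla^2H(x)$ is within Wasserstein-1 distance $\eta$ of $\mathrm{sc}_{\xi''(|x|^2)}$. Let $O(x)$ be the span of the eigenvectors of $\nabla^2H(x)$ with eigenvalue above $2\sqrt{\xi''(|x|^2)}+\kappa$. At an $\eta$-regular point, $\dim O(x)\le\eta N/\kappa$.

A *tracker* is a procedure that announces *anchors* $m_0=0,m_1,\dots,m_n\in2\mathbb B$, with $n\le3/\kappa$, and queries the gradient and Hessian at $m_{s-1}$ before it announces $m_s$. Let $S_s$ be the span of the queries made before $m_s$ is announced. We set $\Delta_s=m_{s+1}-m_s$ for $s<n$ and $\Delta_n=0$. For $s\ge1$, let
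$$
b_s=\nabla H(m_{s-1})+\nabla^2H(m_{s-1})\Delta_{s-1},\qquad V_s=\mathrm{span}(m_{s-1},m_s,b_s)+O(m_{s-1}).
$$

**Proposition 3.3.** *Let $\theta\in(0,1)$ and define hidden vectors by Proposition 3.1 with $\zeta=\kappa^4$. There exist $\tau>0$ and $\eta\in(0,\kappa^4]$ such that every deterministic algorithm with at most $\tau N^3$ queries admits a family of at most $e^{2\theta N}$ trackers with the following property. If all points of $2\mathbb B$ are $\eta$-regular, then some tracker in the family has $m_n=\sigma$ and satisfies:*

- *(a) $|\Delta_s|\le2$ for all $s$, and $|\Delta_s|^2\ge\kappa$ for $s\le n-2$;*
- *(b) $|\Pi_{V_s}\Delta_s|\le\kappa^2$ for $1\le s\le n$;*
- *(c) for $1\le s\le n$ there is $a_s$ with $|\Delta_{s-1}-a_s|\le\sqrt\kappa$ such that $a_s/2$ and $\Delta_s/2$ are hidden from $S_s$.*

*Proof.* The tracker runs the algorithm and maintains an estimate $m$ of its future output. Whenever $\sigma-m$ fails a test $(u,c)$, an advice string tells it to move along $u$. Such a move costs $\theta c^2N$ nats of advice and lowers $|\sigma-m|^2$ by $c^2$, so the total advice is short. The construction is carried out in Appendix A.3. ∎

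This combines the energy increment argument of weak regularity lemmas (Frieze & Kannan, 1999; Trevisan et al., 2009) with the description length argument of adaptive data analysis (Dwork et al., 2015).

## 4. Characterising the gain of a single step

### 4.1. A comparison inequality for quadratic processes

The first lemma is a version of the uniform control of the Hessian spectrum used by Subag (2021).

**Lemma 4.1.** *Let $\eta>0$. With probability at least $1-2e^{-N}$, all points of $2\mathbb B$ are $\eta$-regular, and $|\langle g,x_1\otimes\dots\otimes x_p\rangle|\le C\sqrt N$ for all $p\le P$ and $x_l\in\mathbb B$.*

*Proof.* See Appendix B.1. ∎

**Lemma 4.2.** *Let $A$ be a symmetric matrix whose spectral distribution is within Wasserstein-1 distance $\kappa^4$ of $\mathrm{sc}_\nu$, and let $\bar A$ be $A$ with its eigenvalues capped at $2\sqrt\nu+\kappa$. Let $E\subset\mathbb R^N$ be a subspace and $X$ a continuous centred Gaussian process on $E$ with*
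$$
N\,\mathbb E[X(d)X(d')]=D_0+D\langle d,d'\rangle+\tfrac12\Theta\langle d,d'\rangle^2,\qquad 0\le D,\Theta\le C.
$$
*Then, for every $L>0$ with $L^2\nu\le1$,*
$$
\mathbb E\sup_{d\in E\cap2\mathbb B}\Big\{X(d)+\tfrac12\langle d,\bar Ad\rangle-\tfrac12\big(L^{-1}+L(\nu+\Theta)+2\kappa\big)|d|^2\Big\}\le\tfrac12LD+C\kappa^2.
$$

*Proof.* The Sudakov–Fernique inequality reduces the problem to a resolvent trace of $\bar A$. The computation is in Appendix B.2. ∎

### 4.2. The unmeasured part of an increment

Let $\Phi^{(2)}(x;d)$ and $H^{(2)}(x;d)$ be the second-order Taylor polynomials of $\Phi$ and $H$ at $x$, evaluated at the increment $d$. Moving the base point from $m$ to $m+a$ changes the expansion by
$$
\Psi(m,a,d)=\Phi^{(2)}(m+a;d)-\Phi^{(2)}(m;a+d).
$$
Expand $(m+a+d)^{\otimes p}$ into *words*, that is, tensor products of the letters $m,a,d$. Then $\Psi$ is the sum, with weights $\gamma_p$, of the words that have at most two letters $d$ and at least three letters in $\{a,d\}$.

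Fix $\ell>0$ and define, for $q\in[0,4]$,
$$
L(q)=\min\{\ell,\xi''(q)^{-1/2}\},\qquad\beta(q)=\frac1{L(q)}+L(q)\xi''(q).
$$
The function $L$ is non-increasing and bounded away from zero.

**Proposition 4.3.** *Let $S$ be the span of the queries of a procedure whose answers determine points $m,x\in2\mathbb B$ and the matrix $\nabla^2H(m)$. Set $a=x-m$, $q=|m|^2$, $q'=|x|^2$ and*
$$X(d)=N^{-1/2}\langle g-\Pi_Sg,\Psi(m,a,d)\rangle.$$
*With probability at least $1-2e^{-\kappa^4N/C}$, we have $X(0)\le\kappa^2$ and the following implication holds. If $q\le q'$, $|\langle m,a\rangle|\le2\kappa^2$ and $m$ is $\kappa^4$-regular, then every $d\in2\mathbb B$ orthogonal to $m$, $x$ and $O(m)$ satisfies*
$$
X(d)+\tfrac12\langle d,\nabla^2H(m)d\rangle\le\frac{L(q')}2\int_q^{q'}\big(\xi''(t)-\xi''(q)\big)\mathrm dt+\Big(\frac{\beta(q')}2+\kappa\Big)|d|^2+C\kappa^2.
$$

*Proof.* We compute the covariance of $\langle g,\Psi\rangle$, apply Lemma 4.2 given the answers, and use Gaussian concentration; see Appendix B.3. ∎

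## 5. Query complexity of the algorithmic threshold

### 5.1. The lower bound

**Theorem 5.1.** *For every $\varepsilon>0$ there exist $\tau,c>0$, depending only on $\varepsilon$ and $\xi$, such that for large $N$ every algorithm with at most $\tau N^3$ queries satisfies*
$$
\mathbb P\big(H(\sigma)\ge\mathrm{ALG}+\varepsilon\big)\le e^{-cN}.
$$

*Proof.* We telescope second-order expansions along the anchors of Proposition 3.3. The measured parts of the terms $\Psi$ are small by Proposition 3.1. The unmeasured parts are controlled by Proposition 4.3, simultaneously for all trackers. For every $\ell>0$ this gives
$$
H(\sigma)\le\mathcal U(\ell)+C\sqrt\kappa,\qquad\mathcal U(\ell)=\frac12\Big(\ell\,\xi'(0)+\int_0^1\beta(t)\,\mathrm dt\Big),\tag{1}
$$
outside an event of exponentially small probability. Finally, $\inf_\ell\mathcal U(\ell)\le\mathrm{ALG}$. Appendix C.1 contains the complete proof. ∎

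The functional $\mathcal U$ has the form of the zero-temperature functional of Chen & Sen (2017), which also underlies the bound of Huang & Sellke (2025a).

### 5.2. Matching algorithms

It is known that boundedly many gradients approach $\mathrm{ALG}$ (El Alaoui et al., 2021; Sellke, 2024). We include a short proof for completeness.

**Proposition 5.2.** *For every $\varepsilon>0$ there is an algorithm with $\mathbb EH(\sigma)\ge\mathrm{ALG}-\varepsilon$ that evaluates $\nabla H$ at a number of interior points of $\mathbb B$ independent of $N$.*

*Proof.* See Appendix C.2. ∎

**Corollary 5.3.** *Let $\mathcal V_N(T)$ be the supremum of $\mathbb EH(\sigma)$ over algorithms with $T$ queries. Then*
$$
\lim_{N\to\infty}\mathcal V_N(T_N)=\begin{cases}0&\text{if }T_N=o(N),\\ \mathrm{ALG}&\text{if }T_N/N\to\infty\text{ and }T_N=o(N^3).\end{cases}
$$
*The same holds if the queries are restricted to values of $H$ in $\mathbb B$.*

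*Proof.* Lemma 2.2 gives $\mathbb E[H(\sigma)^2]\le\xi(1)(T+1)/N$, which proves the first case. In the second case, the upper bound follows from Theorem 5.1, since $\max_{|x|=1}|H(x)|$ has bounded second moment by Lemma 4.1 and Gaussian concentration. The lower bound follows from Proposition 5.2, because interpolation along coordinate lines computes a gradient from $(P+1)N$ values. ∎

For $\xi(q)=q^3$ we have $\mathrm{ALG}=2\sqrt{2/3}\approx1.633$. The maximum of $H$ on the sphere converges in probability to $\mathrm{OPT}\approx1.657$ (Auffinger et al., 2013; Subag, 2017).

**Corollary 5.4.** *Let $\xi(q)=q^3$. The least number of oracle calls needed to reach $H(\sigma)\ge E$ with probability $1/2$ has the following order.*

| Target | Values | Gradients | Hessians |
|---|---|---|---|
| $0<E<\mathrm{ALG}$ | $N$ | $1$ | $1$ |
| $\mathrm{ALG}<E<\mathrm{OPT}$ | $N^3$ | $N^2$ | $N$ |

*Proof.* The lower bounds follow from the second moment bound above and from Theorem 5.1. For the first row we use the algorithm of Proposition 5.2, whose value converges in probability, and the identity $\nabla^2H(x)x=2\nabla H(x)$. For the second row, a cubic polynomial is determined by $O(N^3)$ values, $O(N^2)$ gradients or $O(N)$ Hessians, after which it can be maximised exactly. ∎

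### 5.3. Commentary on the bounds

Theorem 5.1 covers $o(N^2)$ iterations of gradient descent, momentum methods, discretised Langevin dynamics and simulated annealing. Step sizes, temperatures and restarts may be chosen adaptively. Compared with Huang & Sellke (2025a), we obtain the same threshold with no stability assumption and for polynomially many iterations. Neither result contains the other, since a Lipschitz algorithm may read its entire input.

For queries of values and derivatives, the theorem extends to power series $\xi$ with radius of convergence greater than one. Indeed, the terms of degree above $P$ can be given to the algorithm as part of its seed. By the Sudakov–Fernique inequality their maximum on the sphere has mean at most $(\sum_{p>P}p\gamma_p^2)^{1/2}$, and it concentrates. It then suffices to apply (1) to the truncated model, whose functional $\mathcal U(\ell)$ converges as $P\to\infty$. This includes the squared exponential kernel on the sphere, up to a negligible constant term.

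## 6. Conclusions

We have identified $\mathrm{ALG}$ as the exact value achievable in spherical spin glasses for all query budgets $N\ll T\ll N^3$. For the cubic model, improving on it costs as much as reading the input, up to a constant factor.

We prove that the exponent three is optimal only for the cubic model, and the barrier may last longer in models of higher degree. We do not treat the hypercube. The conjecture that no polynomial-time algorithm beats $\mathrm{ALG}$ also remains open. Query bounds cannot decide it, because the input has polynomial size.

## Impact Statement

This work is theoretical. It describes limits of black-box optimisation in a random model, and we foresee no direct societal consequences.

## A. Proofs for Section 3

### A.1. Proof of Proposition 3.1

Set $\zeta_0=\zeta^2$ and, for $i=0,1,2$,
$$
c_i=\frac{\zeta_i}3,\qquad\delta_i=\frac{\theta c_i^2}{4P},\qquad\zeta_{i+1}=\Big(\frac{\delta_i}2\Big)^P\frac{\zeta_i^2}{32}.
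$$
Let $\tau_0=\zeta_3/2$.

Fix $3\le p\le P$ and let $K$ be the compression of $\Pi_S$ to $(\mathbb R^N)^{\otimes p}$. Then $0\preceq K\preceq\mathrm{Id}$ and $\operatorname{Tr}K\le\tau_0N^3$. For $I\subset\{1,\dots,p\}$, let $K_I=N^{-|I|}\operatorname{Tr}_IK$ be the normalised partial trace over the slots in $I$. It is an average of compressions of $K$, so $0\preceq K_I\preceq\mathrm{Id}$. For $x=(x_1,\dots,x_p)$ put
$$
\varphi_I(x)=K_I^{1/2}\bigotimes_{l\notin I}x_l,\qquad w_I(x)=|\varphi_I(x)|^2.
$$
If $x\in\mathbb B^p$ and $|I|\ge3$, then
$$w_I(x)\le\operatorname{Tr}K_I\le\tau_0<\zeta_3.\tag{2}$$

*A packing bound.* Let $|I|=i\le2$ and $r=\zeta_i/4$. Define
$$\mathcal X_I=\{x\in\mathbb B^p:\ w_J(x)<\zeta_{i+1}\text{ for all }J\supsetneq I\}.$$
Let $Z=(Z_1,\dots,Z_p)$ have independent $\mathcal N(0,\mathrm{Id}/(\delta_iN))$ components. In the multilinear expansion of $\varphi_I(x+Z)$, distinct terms are uncorrelated. Hence, for $x\in\mathcal X_I$,
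$$
\mathbb E|\varphi_I(x+Z)-\varphi_I(x)|^2=\sum_{J\supsetneq I}\delta_i^{-|J\setminus I|}w_J(x)\le(2/\delta_i)^P\zeta_{i+1}=r^2/2.
$$
By Markov's inequality, $|\varphi_I(x+Z)-\varphi_I(x)|\le r$ with probability at least $1/2$. The density of the law of $x+Z$ with respect to that of $Z$ has second moment $\exp(\delta_iN\sum_l|x_l|^2)\le e^{P\delta_iN}$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb P\big(|\varphi_I(Z)-\varphi_I(x)|\le r\big)\ge\tfrac14e^{-P\delta_iN}.
$$
These events are disjoint for points of $\varphi_I(\mathcal X_I)$ at distance greater than $2r$. Thus $\varphi_I(\mathcal X_I)$ contains a $2r$-net $\mathcal N_I$ of size at most $4e^{P\delta_iN}$.

*The lists.* For $t\in\mathcal N_I$ and $l\notin I$, view $K_I^{1/2}t$ as a matrix whose rows are indexed by slot $l$. Put in $\mathcal L_i(S)$ its left singular vectors with non-zero singular value. Doing this for all $p$ and all $I$ of size $i$ gives
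$$|\mathcal L_i(S)|\le4P^22^PNe^{\theta c_i^2N/4}\le e^{\theta c_i^2N/2}.$$
If $K=0$ for all $p\ge3$, the lists are empty. The choices can be made measurably in $S$: the set $\mathcal X_I$ is open in $\mathbb B^p$, so the net can be selected greedily from a fixed dense sequence.

*The second property.* Suppose that $x\in\mathbb B^p$ and $|\Pi_S(x_1\otimes\dots\otimes x_p)|>\zeta$, so that $w_\emptyset(x)\ge\zeta_0$. Among the sets $I$ with $|I|\le2$ and $w_I(x)\ge\zeta_{|I|}$, choose one of largest size $i$. By maximality and (2), $x\in\mathcal X_I$. Take $t\in\mathcal N_I$ with $|t-\varphi_I(x)|\le2r$. Then
$$
\Big\langle K_I^{1/2}t,\bigotimes_{l\notin I}x_l\Big\rangle=\langle t,\varphi_I(x)\rangle\ge\zeta_i-2r=\zeta_i/2.
$$
Fix $l\notin I$, and let $s_j$ and $u_j$ be the non-zero singular values and the left singular vectors of the corresponding matrix. Since $\sum_js_j^2\le|t|^2\le1$, the left side is at most
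$$\Big(\sum_js_j^2\langle u_j,x_l\rangle^2\Big)^{1/2}\le\max_j|\langle u_j,x_l\rangle|.$$
As $\zeta_i/2>c_i$, the vector $x_l$ is not hidden. Only the factors indexed by $I$ can be hidden, and there are at most two of them. ∎

### A.2. Proof of Lemma 3.2

For $\rho\in(0,1)$, the ball $\mathbb B$ has a $\rho$-net of size at most $(3/\rho)^N$. Fix $r>0$. By Lemma 2.2, outside an event of probability $2Pe^{-2N}$, every tensor product $z'$ of at most $P$ net points with $|\Pi_Sz'|\le r$ satisfies
$$
|\langle g,\Pi_Sz'\rangle|\le r\sqrt{2N(P\log(3/\rho)+2)}.\tag{3}
$$
Let $M$ be the supremum of $|\langle g,\Pi_Sz\rangle|$ over all $z$ in the statement. Replacing the factors of $z$ one at a time by net points changes $\langle g,\Pi_Sz\rangle$ by at most $P\rho M$, and changes $z$ by at most $P\rho$ in norm.

With $\rho=1/(2P)$ and $r=1$, (3) gives $M\le C\sqrt N+M/2$, which is the first claim. With $\rho=\zeta$ and $r=(P+1)\zeta$, it gives
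$$|\langle g,\Pi_Sz\rangle|\le C\zeta\sqrt{N\log(3/\zeta)}\le C\sqrt{\zeta N}$$
whenever $|\Pi_Sz|\le\zeta$. ∎

### A.3. Proof of Proposition 3.3

Take $\tau=\tau_0/2$ and $\eta=\min\{\kappa^4,\kappa\theta c_0^2/4\}$. Let $\mathsf J(x)\subset\mathsf H$ be the span of the queries that compute $\nabla H(x)$ and $\nabla^2H(x)$.

*The procedure.* A tracker keeps a centre $m$, initially $0$. It announces $m_0=0$ and queries $\mathsf J(0)$. It then runs in rounds. If $m_s$ is the latest anchor, a round has two steps.

1. Perform some *moves*, each of which replaces $m$ by $m\pm cu$ for a current test $(u,c)$.
2. If $|m-m_s|^2\ge\kappa$, announce $m_{s+1}=m$ and query $\mathsf J(m)$. Otherwise make the next query $v$ of the algorithm. If there is none, announce its output $\sigma$ as the last anchor and stop.

The algorithm sees only the answers to its own queries, so $\sigma$ is unaffected by the tracker.

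Let $S$ be the span of all queries made so far. The *current tests* are recomputed after each move. They consist of:

- the tests of Proposition 3.1 for the subspaces $S_s$, $S$, $S+\mathsf J(m)$ and, if $v$ exists, $S+\mathrm{span}(v)$;
- the tests $(u,c_0)$, where $u$ ranges over $1/2$-nets of the unit spheres of $V_s$ (if $s\ge1$) and of
$$\mathrm{span}\big(m_s,\ m,\ \nabla H(m_s)+\nabla^2H(m_s)(m-m_s)\big)+O(m_s).$$

All of these are determined by $m$ and the answers already received. The tracker aborts if an instruction is meaningless, if $m$ leaves $2\mathbb B$, if a queried anchor is not $\eta$-regular, or if the index of an anchor would exceed $3/\kappa$. Hence the subspaces in the first group have dimension at most $\tau N^3+O(N^2/\kappa)\le\tau_0N^3$, and there are at most $N^3$ rounds.

*Counting the trackers.* Each net has at most $5^{3+\eta N/\kappa}\le125e^{\theta c_0^2N/2}$ points. So there are at most $254e^{\theta c_i^2N/2}$ current tests with threshold $c_i$. A move with this threshold is specified by its round, the index of its test and a sign, which gives at most $e^{\theta c_i^2N}$ possibilities.

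An *advice string* is a sequence of such specifications whose squared thresholds sum to at most one. It has at most $c_2^{-2}$ entries, so the number of possible sequences of thresholds is bounded independently of $N$. There are therefore at most $e^{2\theta N}$ advice strings. Each of them defines a tracker, and these form our family.

*A good advice string.* Fix $g$ such that all points of $2\mathbb B$ are $\eta$-regular. This also fixes $\sigma$. In step 1, as long as $\sigma-m$ fails a current test $(u,c)$, move by $cu$ times the sign of $\langle u,\sigma-m\rangle$. Each move lowers $|\sigma-m|^2$ by more than $c^2$. These moves therefore form an advice string, and $|\sigma-m|\le1$ throughout. At every step 2, the vector $\sigma-m$ passes all current tests.

Write $y_s=\sigma-m_s$, and set $y_{n+1}=y_n=0$. Then $\Delta_s=y_s-y_{s+1}$, which together with the rule in step 2 gives (a).

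Both $y_s$ and $y_{s+1}$ pass the tests of a $1/2$-net of the unit sphere of $V_s$. Their projections on $V_s$ thus have norm at most $2c_0$. Since $4c_0\le4\kappa^4\le\kappa^2$, this gives (b). Moreover $\Delta_s\in V_{s+1}$, so whenever $m_{s+1}$ is not the last anchor,
$$
|y_s|^2-|y_{s+1}|^2=|\Delta_s|^2+2\langle\Delta_s,y_{s+1}\rangle\ge\kappa-8c_0\ge\kappa/2.
$$
Hence $n\le2/\kappa+1\le3/\kappa$, and this tracker does not abort.

For (c), note first that $y_s$ and $y_{s+1}$ are hidden from $S_s$. Let $m'$ be the centre at the time of the last query before $m_s$ is announced. By step 2, $|m'-m_{s-1}|\le\sqrt\kappa$. We claim that $\sigma-m'$ is hidden from $S_s$. If that query belongs to the initial batch $\mathsf J(0)$, the lists of $S_s$ are empty. Otherwise $S_s$ is one of the two subspaces $S+\mathsf J(m')$ and $S+\mathrm{span}(v)$ that were tested just before it. This proves the claim.

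Set $a_s=(\sigma-m')-y_s$, so that $\Delta_{s-1}-a_s=m'-m_{s-1}$. The hidden vectors form a symmetric convex set, so $a_s/2$ and $\Delta_s/2$ are hidden from $S_s$. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

Lemma 3.2 with $S=\mathsf H$ gives the bound on $g$. On this event, the first three derivatives of $H$ have operator norm at most $C$ on $2\mathbb B$.

Fix $x$. The compression of $\nabla^2H(x)$ to a hyperplane orthogonal to $x$ has the law of $\sqrt{\xi''(|x|^2)}\,W$, where $W$ is a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. By Wigner's theorem, the expected Wasserstein-1 distance between the spectral distribution of $W$ and $\mathrm{sc}_1$ tends to zero. By the Hoffman–Wielandt inequality, this distance is an $O(1/N)$-Lipschitz function of the underlying standard Gaussians. It therefore exceeds any fixed positive number with probability $e^{-\Omega(N^2)}$.

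We take a union bound over a $1/N$-net of $2\mathbb B$, which has at most $(5N)^N$ points. By interlacing, passing from the compression to the full Hessian changes the distance by at most $C/N$. Passing from a net point to a point within distance $1/N$ changes it by $o(1)$, by the derivative bounds. ∎

### B.2. Proof of Lemma 4.2

Let $\lambda=L^{-1}+L\nu\ge2\sqrt\nu$ and $M=((\lambda+2\kappa)\mathrm{Id}-\bar A)^{-1}$. Then $0\prec M\preceq\kappa^{-1}\mathrm{Id}$. The Stieltjes transform $\int(\lambda-t)^{-1}\mathrm{sc}_\nu(\mathrm dt)$ is the smallest root of $\nu G^2-\lambda G+1=0$, which is $L$ because $L^2\nu\le1$. The function $t\mapsto(\lambda+2\kappa-\min\{t,2\sqrt\nu+\kappa\})^{-1}$ is $\kappa^{-2}$-Lipschitz. Therefore
$$N^{-1}\operatorname{Tr}M\le L+\kappa^2.\tag{4}$$

Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^N$. Set $w_d=\sqrt D\,z+\sqrt\Theta\,|d|\,z'$ and $Y(d)=N^{-1/2}\langle w_d,d\rangle$. A direct computation gives
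$$
N\,\mathbb E(Y(d)-Y(d'))^2-N\,\mathbb E(X(d)-X(d'))^2=\Theta\Big[\tfrac12(|d|^2-|d'|^2)^2+(|d||d'|-\langle d,d'\rangle)^2\Big]\ge0.
$$
The Sudakov–Fernique inequality states that, of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Adler & Taylor, 2007, Theorem 2.2.3). We may thus replace $X$ by $Y$.

After this replacement, the expression inside the supremum is
$$
Y(d)-\tfrac12\langle d,M^{-1}d\rangle-\tfrac12L\Theta|d|^2\le\frac{\langle w_d,Mw_d\rangle}{2N}-\tfrac12L\Theta|d|^2.
$$
Each of $\langle z,Mz\rangle/N$, $\langle z,Mz'\rangle/N$ and $\langle z',Mz'\rangle/N$ has standard deviation at most $\sqrt2/(\kappa\sqrt N)$. By (4), the right side is at most
$$\tfrac12(D+\Theta|d|^2)(L+\kappa^2)-\tfrac12L\Theta|d|^2\le\tfrac12LD+C\kappa^2,$$
up to an error that is uniform in $|d|\le2$ and has expectation at most $C/(\kappa\sqrt N)$. ∎

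### B.3. Proof of Proposition 4.3

Condition on the answers. By Lemma 2.2, $g-\Pi_Sg$ has the law of $g'-\Pi_Sg'$ for a standard Gaussian vector $g'$. The variable $X(0)$ is centred with variance at most $C/N$, which gives the first claim. The hypotheses of the second claim are determined by the answers, so we assume that they hold.

Let $E=\mathrm{span}(m,a)^\perp$ and $d,d'\in E$. A word of $\Psi(m,a,d)$ and a word of $\Psi(m,a,d')$ are orthogonal unless $d$ and $d'$ occupy the same slots. Hence
$$
\langle\Psi(m,a,d),\Psi(m,a,d')\rangle=D_0+D\langle d,d'\rangle+\tfrac12\Theta\langle d,d'\rangle^2,
$$
where $D_0,D,\Theta\ge0$ are polynomials in $|m|^2$, $\langle m,a\rangle$ and $|a|^2$.

If $\langle m,a\rangle=0$, distinct words are orthogonal. The words with one $d$ and at least two $a$'s then give
$$D=\xi'(q')-\xi'(q)-\xi''(q)(q'-q)=\int_q^{q'}\big(\xi''(t)-\xi''(q)\big)\mathrm dt.$$
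The words with two $d$'s and at least one $a$ give $\Theta=\xi''(q')-\xi''(q)$. Under the assumption $|\langle m,a\rangle|\le2\kappa^2$, both identities hold up to $C\kappa^2$.

Apply Lemma 4.2 to the process $N^{-1/2}\langle g',\Psi(m,a,d)\rangle$, with $A=\nabla^2H(m)$, $\nu=\xi''(q)$ and $L=L(q')$. This is allowed because $L^2\nu\le L(q')^2\xi''(q')\le1$.

By Jensen's inequality, replacing $g'$ by $g'-\Pi_Sg'$ does not increase the expected supremum. The supremum is a $C/\sqrt N$-Lipschitz function of $g'$, so it exceeds its mean by $\kappa^2$ with probability at most $e^{-\kappa^4N/C}$. Finally, $\langle d,\bar Ad\rangle=\langle d,Ad\rangle$ when $d\perp O(m)$. ∎

## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

By conditioning on the seed, we may assume that the algorithm is deterministic. Fix $\ell>0$ and $\kappa\in(0,1/4]$, and take the trackers of Proposition 3.3 for a value of $\theta$ to be chosen.

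*The good event.* We require the conclusion of Lemma 4.1. For every tracker and every $1\le s\le3/\kappa$, we stop the tracker when it announces $m_s$. We then require the conclusions of Lemma 3.2 with $\zeta=\kappa^4$, and of Proposition 4.3 with $m=m_{s-1}$ and $x=m_s$. Nothing is required if $m_s$ is never announced.

We also require that, for all $d\in2\mathbb B$,
$$
H^{(2)}(0;d)\le\tfrac12\ell\,\xi'(0)+\big(\tfrac12\beta(0)+\kappa\big)|d|^2+C\kappa^2.\tag{5}
$$
This fails with probability at most $e^{-\kappa^4N/C}$, by Gaussian concentration and Lemma 4.2 with $A=0$, $\nu=0$, $D=\xi'(0)$, $\Theta=\xi''(0)$ and $L=L(0)\le\ell$.

The total failure probability is at most $C\kappa^{-1}e^{2\theta N}e^{-\kappa^4N/C}$, where $C\ge1$ does not depend on $\theta$. Choosing $\theta=\kappa^4/(4C)$ makes it exponentially small. From now on we work on the good event, with a tracker that satisfies (a)–(c).

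*The radii.* Let $q_s=|m_s|^2$. By (b) and $m_0=0$, we have $|\langle m_s,\Delta_s\rangle|\le2\kappa^2$. Hence
$$\big|\,q_{s+1}-q_s-|\Delta_s|^2\big|\le4\kappa^2\qquad(s<n).\tag{6}$$
Together with (a), this gives $0=q_0\le\dots\le q_{n-1}\le1+4\kappa^2$. Also $q_n=1$ and $\sum_s|\Delta_s|^2\le4$.

*Telescoping.* Put $Q_s=H^{(2)}(m_s;\Delta_s)$, so that $Q_n=H(\sigma)$. Write $\Psi_s=\Psi(m_{s-1},\Delta_{s-1},\Delta_s)$. For $1\le s\le n$,
$$
Q_s-Q_{s-1}=N^{-1/2}\langle g,\Psi_s\rangle+\langle b_s,\Delta_s\rangle+\tfrac12\langle\Delta_s,\nabla^2H(m_{s-1})\Delta_s\rangle.\tag{7}
$$
We split the first term as $N^{-1/2}\langle g,\Pi_{S_s}\Psi_s\rangle+X_s(\Delta_s)$, where $X_s$ is the process of Proposition 4.3.

*The measured part.* In each word of $\Psi_s$, select three slots occupied by $\Delta_{s-1}$ or $\Delta_s$. In these slots, replace $\Delta_{s-1}$ by $a_s$. All factors lie in $2\mathbb B$, and after halving them, three are hidden from $S_s$ by (c). By Proposition 3.1 and Lemma 3.2, the modified word contributes at most $C\kappa^2$.

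The difference between the original and the modified word is a sum of at most three rank-one tensors. Each has one factor of norm at most $\sqrt\kappa$ and two further factors among $\Delta_{s-1}$, $a_s$ and $\Delta_s$. The first bound of Lemma 3.2 then gives
$$
N^{-1/2}|\langle g,\Pi_{S_s}\Psi_s\rangle|\le C\kappa^2+C\sqrt\kappa\,\big(|\Delta_{s-1}|^2+|\Delta_s|^2+\kappa\big).
$$
Since $n\le3/\kappa$, these terms sum to at most $C\sqrt\kappa$.

*The remaining terms.* For $s=n$, the remaining terms of (7) reduce to $X_n(0)\le\kappa^2$. Let $1\le s<n$. As functions of $\Delta_s$, the remaining terms are $C$-Lipschitz on $2\mathbb B$, by Lemmas 3.2 and 4.1. By (b), we may replace $\Delta_s$ by $d=\Delta_s-\Pi_{V_s}\Delta_s$ at a cost of $C\kappa^2$.

Now $\langle b_s,d\rangle=0$, $|d|\le|\Delta_s|$, and $d$ is orthogonal to $m_{s-1}$, $m_s$ and $O(m_{s-1})$. Proposition 4.3 bounds the remaining terms by
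$$
\frac{L(q_s)}2\int_{q_{s-1}}^{q_s}\big(\xi''(t)-\xi''(q_{s-1})\big)\mathrm dt+\Big(\frac{\beta(q_s)}2+\kappa\Big)|\Delta_s|^2+C\kappa^2.
$$
Summing over $s$, and using (5) for $Q_0$ together with (6), we obtain
$$
2H(\sigma)\le\ell\,\xi'(0)+\sum_{s=0}^{n-1}\beta(q_s)(q_{s+1}-q_s)+\sum_{s=0}^{n-2}L(q_{s+1})\int_{q_s}^{q_{s+1}}\big(\xi''(t)-\xi''(q_s)\big)\mathrm dt+C\sqrt\kappa.\tag{8}
$$

*Large increments do not help.* Let $q\le t\le q'$. The map $r\mapsto r^{-1}+r\,\xi''(q)$ is non-increasing for $0<r\le\xi''(q)^{-1/2}$, and $L(q')\le L(t)\le L(q)\le\xi''(q)^{-1/2}$. Therefore
$$
\beta(q)+L(q')\big(\xi''(t)-\xi''(q)\big)\le\frac1{L(t)}+L(t)\xi''(q)+L(t)\big(\xi''(t)-\xi''(q)\big)=\beta(t).
$$
In particular $\beta(q)\le\beta(t)$. If $q_{n-1}\le1$, the two sums in (8) total at most $\int_0^1\beta$. If $q_{n-1}>1$, the last term of the first sum is negative, and the other terms total at most $\int_0^{q_{n-1}}\beta\le\int_0^1\beta+C\kappa^2$. This proves (1).

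*The choice of $\ell$.* If $\hat q>0$, take $\ell=(\hat q/\xi'(\hat q))^{1/2}$. Then $\xi''(\hat q)\le\ell^{-2}$, with equality if $\hat q<1$. So $L=\ell$ on $[0,\hat q]$ and $L=(\xi'')^{-1/2}$ on $(\hat q,1]$. It follows that
$$
\mathcal U(\ell)=\tfrac12\big(\ell\,\xi'(\hat q)+\hat q/\ell\big)+\int_{\hat q}^1\sqrt{\xi''(t)}\,\mathrm dt=\mathrm{ALG}.
$$
If $\hat q=0$, then $\xi'(0)=0$. Since $\beta\le2\sqrt{\xi''}+2/\ell$, we have $\mathcal U(\ell)\le\mathrm{ALG}+1/\ell$.

In both cases we choose $\ell$ with $\mathcal U(\ell)\le\mathrm{ALG}+\varepsilon/2$, and then $\kappa$ with $C\sqrt\kappa<\varepsilon/2$. These choices determine $\theta$, and hence $\tau$ and $c$. ∎

### C.2. Proof of Proposition 5.2

Fix $0=q_0<\dots<q_n=1$. Let $\alpha_0=\xi'(0)$ and $\alpha_s=\xi'(q_s)-\xi'(q_{s-1})$ for $s\ge1$. Start from $x_0=0$ and $U_0=\{0\}$. Let $h_s$ be the projection of $\nabla H(x_s)$ on $U_s^\perp$. Let $u_s=h_s/|h_s|$, or any unit vector of $U_s^\perp$ if $h_s=0$. Set
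$$x_{s+1}=x_s+\sqrt{q_{s+1}-q_s}\,u_s,\qquad U_{s+1}=U_s+\mathrm{span}(u_s),$$
and return $\sigma=x_n$.

The queries up to and including $\nabla H(x_s)$ are sums of rank-one tensors with at most one factor outside $U_s$. Any rank-one tensor with two factors in $U_s^\perp$ is orthogonal to them. Lemma 2.2 then has two consequences, conditionally on the answers so far.

First, $H(x_{s+1})-H(x_s)-\sqrt{q_{s+1}-q_s}\,|h_s|$ is centred Gaussian with variance $O(1/N)$.

Second, $\nabla H(x_s)\in U_{s+1}$, so $h_{s+1}$ is the projection of $\nabla H(x_{s+1})-\nabla H(x_s)$ on $U_{s+1}^\perp$. It is therefore an isotropic centred Gaussian vector on $U_{s+1}^\perp$ with variance $\alpha_{s+1}/N$ per coordinate. Likewise $h_0$ has variance $\alpha_0/N$ per coordinate.

It follows that
$$H(\sigma)\longrightarrow\sum_{s=0}^{n-1}\sqrt{\alpha_s(q_{s+1}-q_s)}\qquad\text{in }L^1.$$

If $\xi'(0)=0$, fine uniform partitions bring this sum arbitrarily close to $\int_0^1\sqrt{\xi''}$. This equals $\mathrm{ALG}$, because either $\hat q=0$ or $\xi$ is a multiple of $q^2$.

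If $\xi'(0)>0$, let $\ell^2=\hat q/\xi'(\hat q)$ and begin the partition with $q_{s+1}=\ell^2\xi'(q_s)$. Since $\xi'(q)/q$ is strictly decreasing on $(0,\hat q]$, this sequence increases to $\hat q$. Along it $q_{s+1}-q_s=\ell^2\alpha_s$, so the partial sums tend to $\ell\,\xi'(\hat q)=\sqrt{\hat q\,\xi'(\hat q)}$. We keep a long initial segment of this sequence and complete it with a fine uniform partition of $[\hat q,1]$. The resulting sum exceeds $\mathrm{ALG}-\varepsilon$. ∎
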